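# Convergence properties of spike-triggered analysis for neurons with memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much data is needed to recover the filters of a linear–nonlinear (LN) neuron whose firing also depends, in an unknown way, on its own past. We first treat memory that acts as a multiplicative gain, a case left open by Paninski (2003). We give an estimator whose error after $N$ time bins, in dimension $d$, is $O((d/N)^{1/2})$ for every tuned measurable nonlinearity and every gain process that keeps the cell firing. Next we allow past spikes to change the shape of the nonlinearity. If spikes more than $L$ bins old can change the firing probability by at most $\omega(L)$, a second estimator, which matches spike words between two trials, has bias of order only $\omega(L)^2$. For $\omega(L)\propto e^{-\kappa L}$ we find the exact minimax exponent. It equals $1/2$ if and only if $\kappa$ is at least one quarter of the largest entropy rate permitted by the firing rate. For power-law memory, no estimator converges faster than a power of $\log N$. The estimators require a known stimulus law and filters that involve the newest stimulus frame. They apply to white noise and to any bounded natural movie with added Gaussian noise.

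## 1. Introduction

We usually learn what a sensory neuron responds to by examining the stimuli that precede its spikes. A spike, however, has two causes: the stimulus, and the state in which earlier spikes have left the cell. These are hard to separate, because the earlier spikes were driven by overlapping stretches of the same stimulus. Refractoriness and adaptation therefore bias the standard receptive field estimates, even with white noise and unlimited data (Agüera y Arcas *et al* 2001, Pillow and Simoncelli 2003, Urdapilleta and Samengo 2015).

For cells without memory the theory is well developed. An LN cell fires with probability $f(Kx)$, where $K$ extracts $m$ linear features of the stimulus $x$ and $f$ is unknown. Paninski (2003) characterized the stimuli for which the spike-triggered average and covariance recover $K$, and gave a general estimator with rate $N^{-1/2}$ under smoothness conditions (see also Klein and Spady 1993, Sharpee *et al* 2004). He closed by asking whether memory can be corrected for, in the model

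$$p(\text{spike}\mid x,h)=f(Kx)\,g(T(h)), \tag{1}$$

where $T$ is an arbitrary statistic of the spike history $h$. He gave a correction for known $g$ and $T$, and left open the consistent estimation of $(f,g,K)$.

Most work on this problem specifies the form of the memory. It has been modelled as a function of the time since the last spike (Berry and Meister 1998, Kass and Ventura 2001), as linear feedback through a known nonlinearity (Paninski 2004), as integrate-and-fire dynamics (Paninski *et al* 2004), as finitely many extra regressors (Williamson *et al* 2015), and as a latent gain with a prior (Rabinowitz *et al* 2015). We know of no convergence rate for $K$ when both the nonlinearity and a memory of unbounded length are unspecified. We study this question for (1) and for the general model

$$p(\text{spike}\mid x,h)=F(Kx,h). \tag{2}$$

The two models behave very differently. In (1), memory costs only a constant factor. We do not need to know $T$, and the gain may be nonstationary, may never forget, and may depend on past stimuli and hidden variables. In (2) there is a sharp transition. The exponent $1/2$ survives exactly when the cell forgets at least one quarter as fast as its spike train can generate entropy. Below that threshold we compute the best possible exponent.

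Several ingredients are borrowed. Removing an unknown multiplier by conditioning goes back to Cox (1975). Weighting by inverse conditional densities is standard in causal inference (Robins *et al* 2000). Hiding a perturbation in a rapidly varying nuisance function is the method of Ritov and Bickel (1990). The closest relative of our threshold is due to Robins *et al* (2008, 2009): with independent data, an expected conditional covariance can be estimated at rate $N^{-1/2}$ only if the smoothness is at least a quarter of the covariate dimension. Related estimators based on close pairs appear there and in Shen *et al* (2020). In our problem the covariate is the cell's own infinite past, which depends on the stimulus and whose distribution is far from uniform.

## 2. Notation; outline

In bin $t=1,\dots,N$ the cell sees a frame $u_t\in\mathbb R^n$ and responds with $s_t\in\{0,1\}$. The number of spikes is $N_s$. The stimulus window is $x_t=(u_t,\dots,u_{t-D+1})$, with $D\ge2$, and the history is $h_t=(s_{t-1},s_{t-2},\dots)$. We observe the pairs $(x_t,s_t)$. The past before bin 1 is arbitrary.

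We make two standing assumptions. The first is that the features involve the newest frame, any latency being known and absorbed into the time index. Write $x_t=(v_t,y_t)$, where $v_t$ consists of $m$ fixed coordinates of $u_t$ and $y_t\in\mathbb R^d$, $d=nD-m$, contains everything else. We assume that $K=(I,B_0)$ with $|B_0|\le R$, so that the features are

$$z_t=v_t+B_0y_t .$$

Here $|\cdot|$ is the Euclidean norm for vectors and the operator norm for matrices. This form requires $m\le n$. In that case every feature subspace outside an algebraic hypersurface has this form for some $R$. We set

$$\mathrm{Error}(\hat B)=|\hat B-B_0|,$$

which, for $|\hat B|\le R$, is the canonical angle between the estimated and true subspaces up to factors depending on $R$.

The second assumption is that the conditional density of each frame, given the past, is known. Our examples are Gaussian white noise, *uniform flicker* (independent frames uniform on $[-1,1]^n$), and a *dithered movie* (any fixed bounded sequence of frames plus Gaussian white noise of any positive variance). The last example needs no statistical model of natural scenes.

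Throughout, $\Delta=B-B_0$, and $c,C$ are positive constants that may change from line to line. Sections 3 and 4 introduce the estimators for (1) and (2). Section 5 gives lower bounds and the optimal rates, and section 6 lists open questions. The proofs are collected in the appendix.

## 3. Multiplicative memory

Let $\mathcal G_t$ contain everything that precedes the drawing of $v_t$: earlier frames and spikes, the vector $y_t$, and any hidden variables. Given $\mathcal G_t$, let $v_t$ have a known density $\phi_t\ge\phi_*$, where $\phi_*$ is a fixed positive continuous function. This holds for Gaussian noise and dithered movies. We assume

$$\Pr(s_t=1\mid\mathcal G_t,v_t)=g_t\,f(z_t), \tag{3}$$

where $f:\mathbb R^m\to[0,1]$ is measurable and $g_t\in[0,1]$ is any $\mathcal G_t$-measurable variable. This contains (1). Call $f$ *tuned* if there is no unit vector $e$ with $\partial_ef=0$ in the sense of distributions. For $m=1$, this says that $f$ is not almost everywhere constant.

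Given $\mathcal G_t$, the gain is just a number, so it cannot affect which values of $v_t$ are favoured by spikes. Once $\phi_t$ is divided out, the spike-triggered distribution of $z_t$ is proportional to $f$, whatever the value of $y_t$. We therefore look for the $B$ that makes $v+By$ independent of $y$ in the reweighted spike-triggered ensemble.

Let $q=(q_i)$ and $\psi=(\psi_j)$ be the sequences of smooth test functions on $\mathbb R^m$ and $\mathbb R^{2m}$ specified in section A.1. They do not depend on $f$, the gain or $d$. For $m\times d$ matrices $B$ and $V$, form the matrix

$$\hat M(B,V)=\frac1N\sum_{t=1}^N\frac{s_t}{\phi_t(v_t)}\,q(v_t+By_t)\,\psi(By_t,Vy_t)^{\mathsf T}.$$

Independence corresponds to rank one. With $\mathrm{sv}_2$ denoting the second singular value, define

$$\hat B_{\rm rank}=\operatorname*{argmin}_{|B|\le R}\ \max_{|V|\le1}\ \mathrm{sv}_2\,\hat M(B,V).$$

The stimuli actually shown must be spread out. Let $\mathcal E(A,\epsilon_0)$ be the event that, for every unit vector $e$ and interval $I$,

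$$\frac1N\sum_t\langle e,y_t\rangle^2\le A,\qquad \frac1N\#\{t:\langle e,y_t\rangle\in I\}\le A|I|+\epsilon_0 .$$

For Gaussian noise or a dithered movie in fixed dimension, there is an $A$ such that this event has probability tending to one for every $\epsilon_0>0$. To see this, split the $y_t$ into $D$ subsequences of independent vectors and apply the ordinary and Vapnik–Chervonenkis laws of large numbers.

**Theorem 1 (Convergence rate: $\hat B_{\rm rank}$).** *Fix a tuned $f$, the function $\phi_*$, and positive numbers $R,A,\epsilon$. There are constants $\epsilon_0,C>0$ such that, for all $n,D,N$, all $|B_0|\le R$, every gain process and every $\alpha\in(0,1)$,*

$$\Pr\left\{\mathcal E(A,\epsilon_0),\ \ N_s\ge\epsilon N,\ \ \mathrm{Error}(\hat B_{\rm rank})>C\sqrt{\frac{d+\log(1/\alpha)}{N}}\right\}\le\alpha .$$

The only condition on the gain is thus that the cell keeps firing. The order $(d/N)^{1/2}$ is that of the lower bound for cells without memory (Paninski 2003, theorem 9).

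Some conditions on $K$ and on the stimulus are unavoidable in (3). If a feature ignores the newest frame, a factor of $f$ depending on that feature cannot be told apart from the gain. If stimuli are bounded, an exponential $f$ allows $B_0y_t$ to be absorbed into the gain. With stimuli of full support, the boundedness of $f$ rules this out.

The other two unknowns can now be recovered, up to the trivial rescaling $(cf,g/c)$.

**Corollary 2 (Recovery of $f$ and $g$).** *In the setting of theorem 1, fix the dimension and suppose that $\mathcal E(A,\epsilon_0)\cap\{N_s\ge\epsilon N\}$ has probability tending to one. Fix the scale by $\int fq_0=1$ for a smooth compactly supported $q_0$. Then $f$ can be estimated consistently in $L^1$ on bounded sets, and its integral against any smooth compactly supported function can be estimated with error $O_p(N^{-1/2})$. In model (1) with $T$ observed, $g(T_0)$ can be estimated with error $O_p(N^{-1/2})$ for each value $T_0$ taken in at least $\epsilon N$ bins.*

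## 4. General memory

Now let the probability of a spike, given the whole past and $u_t$, be $F(z_t,h_t)$. The conditional density $p_t$ of $u_t$ is known, and is bounded below on $[-1,1]^n$ by a positive constant. We record two independent, identically distributed trials of $N$ bins; for a dithered movie, this means the same movie with fresh noise. From here on, constants may depend on the dimension.

### 4.1. The class of cells

Write $h\sigma$ for the history $h$ followed by the binary word $\sigma$. Call a smooth function *admissible* if it is supported in $\{|z|\le1/2\}$ and it and its derivatives up to order two are bounded by 1. Fix a nonincreasing sequence $\omega$, numbers $0<\lambda\le1/2$ and $\delta,\tau>0$, and an integer $\ell\ge2D-2$. The class $\mathcal F(\omega,\lambda)$ consists of the cells with $|B_0|\le R$ that satisfy three conditions.

**(A1) Forgetting.** If $h$ and $h'$ agree in their $L$ most recent bins, then $|F(z,h)-F(z,h')|\le\omega(L)$ for all $z$.

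**(A2) Firing rate.** $F\le1-\delta$, and $\Pr(s_t=1\mid s_1,\dots,s_{t-1})\le\lambda$.

**(A3) Tuning.** For each unit $e\in\mathbb R^m$ there are a word $\sigma\in\{0,1\}^\ell$ and an admissible $q$ such that

$$\int F(z,h\sigma)\,\partial_eq(z)\,dz\ge\tau\qquad\text{for all }h,$$

and the cell emits $\sigma$ with probability at least $\delta$ after any history and under any stimulus.

Condition (A3) says that each feature matters after some spike pattern, for example a long silence. Absolute refractoriness is allowed, and $F$ need not be continuous or monotone in $z$.

### 4.2. Word matching

Cut each trial into blocks of $\ell+1$ bins. Label each block by the spike word in the $L$ bins before it, discarding blocks that start too early to have a label. For each word, match its $j$th block in the first trial with its $j$th block in the second, whenever both exist. Let $N_L$ be the number of matched pairs.

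Consider a block ending at bin $t$, and a candidate $B$. Let $\zeta^B\in\mathbb R^d$ be $y_t$ with $v_j$ replaced by $v_j+By_j$ for each $t-D<j<t$. Let $u^-=(u_{t-D},\dots,u_{t-2D+2})$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$, and put $e_0=0$.

Choose smooth probability densities $\chi^-$ and $\chi$ supported within distance $\eta$ of the origin, and a smooth probability density $q_0$ supported in $\{|z|\le 1/2\}$. For a word $\sigma$, an admissible $q$ and $0\le i\le d$, define

$$W_i=\mathbf 1\{\text{the block begins with }\sigma\}\ \frac{\chi^-(u^-)\,\chi(\zeta^B-\rho e_i)}{\prod_{j=t-2D+2}^{t}p_j(u_j)},$$

$$X_i=W_i\,q_0(v_t+By_t),\qquad Y_i=W_i\,s_t\,q(v_t+By_t).$$

For a matched pair, with primes marking the second trial, put

$$\Gamma_{\sigma,q,i}(B)=(Y_iX_0'-X_iY_0')+(Y_i'X_0-X_i'Y_0). \tag{4}$$

This compares the cell's tuning in two stimulus contexts, indexed by $i$ and $0$. The estimator is

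$$\hat B_L=\operatorname*{argmin}_{|B|\le R}\ \max_{\sigma,\ q\in\mathcal Q,\ 1\le i\le d}\ \Big|\sum_{\rm pairs}\Gamma_{\sigma,q,i}(B)\Big| .$$

The finite set $\mathcal Q$ of admissible functions and the small numbers $\rho,\eta$ are chosen in section A.2. They do not depend on $N$ or $L$.

**Theorem 3 (Convergence rate: $\hat B_L$).** *Under (A1) and (A3) there is a constant $C$, the same for all such cells, such that for all $N,L$, all integers $k\ge1$ and all $\alpha\in(0,1)$,*

$$\Pr\Big\{N_L\ge k,\ \ \mathrm{Error}(\hat B_L)>C\big(\omega(L)^2+(\alpha k)^{-1/2}\big)\Big\}\le\alpha .$$

The important feature of this bound is the square. The unmatched remote past causes bias only if it changes both the tuning curve and the relative weight of the two contexts. At $B_0$ the weights make successive feature vectors independent, and each of these changes is then $O(\omega(L))$. The bias of (4) is their product. No stationarity or mixing is used.

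**Corollary 4 (Consistency).** *For $L=\lfloor\frac12\log_2N\rfloor$, uniformly on $\mathcal F(\omega,\lambda)$,*

$$\mathrm{Error}(\hat B_L)=O_p\big(\omega(L)^2+N^{-1/6}\big).$$

*In particular, the estimator is consistent whenever $\omega(L)\to0$, however slowly.*

## 5. Lower bounds

Longer words reduce the bias in theorem 3 but leave fewer matches. Every estimator faces this trade-off. Define the minimax error $r_N$ as the infimum of those $r$ for which some estimator has $\Pr(\mathrm{Error}>r)\le1/10$ throughout $\mathcal F(\omega,\lambda)$.

Fix $\lambda_0\in(0,\lambda)$, let $\pi_w$ be the probability of the word $w$ under independent spiking at rate $\lambda_0$, and put

$$\Pi_L=\sum_{w\in\{0,1\}^L}\min(N\pi_w,\,N^2\pi_w^2).$$

This quantity plays the role of the number of matches.

**Theorem 5 (Global lower bound).** *Let the stimulus be uniform flicker or Gaussian white noise, and set $\Lambda=1$ or $\Lambda=4\sqrt{\log N}$ respectively. Let $\omega$ be positive. If $\ell$ is large enough, and then $\delta$ and $\tau$ small enough, there are constants $c,\ell_0>0$ such that, for all $N\ge2$ and all $L$,*

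$$r_N\ge\frac c\Lambda\min\big\{\omega(L+\ell_0)^2,\ (1+\Pi_L)^{-1/2}\big\}\qquad\text{and}\qquad r_N\ge cN^{-1/2}.$$

The proof builds a cell that passes a message to itself. In one bin it changes its firing probability slightly, in a way that depends on the current frame. In the next bin it changes its tuning slightly. Both changes carry the same random signs, which the cell reads from its remote past. Neither change is visible on average, but their product imitates an extra filter coefficient exactly. The imitation can be detected only when the same remote past occurs twice.

We can now give the optimal rates. Let $H$ be the binary entropy function and $\mathrm{KL}(a)$ the Kullback–Leibler divergence of Bernoulli$(a)$ from Bernoulli$(\lambda)$, both in natural units.

**Theorem 6 (Optimal rates).** *Assume the conditions of theorem 5.*

*(i) If $\omega(L)=\omega_0e^{-\kappa L}$ with $\kappa>0$, then $r_N=N^{-\gamma+o(1)}$, where*

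$$\gamma=\max_{0\le a\le\lambda}\ \frac{2\kappa}{2\kappa+\mathrm{KL}(a)+\max\{2\kappa,\,H(a)/2\}} . \tag{5}$$

*In particular, $\gamma=1/2$ if and only if $\kappa\ge H(\lambda)/4$. If $\kappa>H(\lambda)/4$, then $r_N\asymp N^{-1/2}$.*

*(ii) If $\omega(L)=\omega_0(1+L)^{-b}$ with $b>0$, then $c\Lambda^{-1}(\log N)^{-2b}\le r_N\le C(\log N)^{-2b}$.*

*The upper bounds are attained by word matching, and they also hold for dithered movies.*

For $\lambda=0.02$, that is, 20 spikes per second in 1 ms bins, the critical memory time $4/H(\lambda)$ is about 41 ms. This is roughly one interspike interval. Part (ii) is of interest because power-law spike-triggered adaptation has been measured in cortex (Pozzorini *et al* 2013).

The maximizing $a$ in (5) is the spike density of the most useful words. With $a_*=\lambda^2/(\lambda^2+(1-\lambda)^2)$, the maximization gives three regimes:

$$\gamma=\begin{cases}1/2, & 4\kappa\ge H(\lambda),\\[3pt] \dfrac{2\kappa}{4\kappa+\mathrm{KL}(a)},\quad\text{where }H(a)=4\kappa,\ a\le\lambda, & H(a_*)\le4\kappa\le H(\lambda),\\[9pt] \dfrac{4\kappa}{4\kappa-\log(\lambda^2+(1-\lambda)^2)}, & 4\kappa\le H(a_*).\end{cases}$$

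When $\lambda=1/2$ the middle regime disappears, and $\gamma$ has the form found by Robins *et al* (2009). For sparser firing, below the threshold, the best words are quieter than typical ones. They are never completely silent, although silent words, which correspond to the isolated spikes of Agüera y Arcas *et al* (2001), suffice for part (ii).

## 6. Conclusion and directions for future work

Whether memory limits spike-triggered analysis depends on how it acts. A gain can be removed at the parametric rate without being modelled. Memory that reshapes the tuning curve has a worst-case cost, set by the forgetting rate and the entropy of the spike train.

Several questions remain. Our estimators do not cover unknown stimulus laws or the case $m>n$. Both are defined by nonconvex searches, and we have not tested them on data. The constants in theorem 3 grow rapidly with the window dimension, so word matching establishes the optimal exponent but is not yet a practical method. Finally, the cells in theorem 5 are built to be difficult. It would be useful to know which biophysical constraints, weaker than (3), exclude them.

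## Appendix A. Proofs

### A.1. $\hat B_{\rm rank}$

*Test functions.* Let $(q_i)$ be a sequence of smooth compactly supported functions such that only the zero distribution annihilates all of them. Let $(\psi_j)$ list the members of a smooth nonnegative partition of unity on $\mathbb R^{2m}$, made of lattice translates of one compactly supported function, together with all their dyadic dilates.

Put $w(r)=\max\{1,\sup_{|v|\le2r}1/\phi_*(v)\}$. If the $i$th function of either list is supported in the centred ball of radius $r$, multiply it by a positive constant so that its $C^2$ norm is at most $2^{-i}/w(r)$. If $q_i$ and $\psi_j$ have support radii $r,r'$, then $q_i(v+a)\psi_j(a,b)\ne0$ forces $|v|\le r+r'$, and so $1/\phi_t(v)\le w(r)w(r')$. Hence

$$(a,b)\mapsto q(v+a)\,\psi(a,b)^{\mathsf T}/\phi_t(v)$$

is bounded and Lipschitz in Hilbert–Schmidt norm, uniformly in $v$ and $t$.

Define $Q(a)=\int f(z)q(z+a)\,dz\in\ell^2$. This map and its first two derivatives are bounded. Replacing each summand of $\hat M$ by its conditional expectation given $\mathcal G_t$ yields

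$$M(B,V)=\frac1N\sum_tg_t\,Q(\Delta y_t)\,\psi(By_t,Vy_t)^{\mathsf T}.$$

In particular, $M(B_0,V)$ has rank at most one for every $V$.

*Sampling error.* We use the following form of an inequality of Pinelis (1994). If a Hilbert-space martingale $S$, started at zero, has increments bounded by predictable numbers $c_t$ with $\sum c_t^2\le b^2$, then $\Pr(\|S_N\|>r)\le2e^{-r^2/2b^2}$. Indeed, the convexity of $\cosh\sqrt{\cdot}$ gives

$$E[\cosh(\theta\|S_t\|)\mid\text{past}]\le\cosh(\theta\|S_{t-1}\|)\cosh(\theta c_t).$$

Thus $\cosh(\theta\|S_t\|)\exp(-\theta^2\sum_{i\le t}c_i^2/2)$ is a supermartingale, and Markov's inequality applies.

Stop the martingale $N(\hat M-M)$ just before the norm of $\sum_{i\le t}y_iy_i^{\mathsf T}$ exceeds $AN$. This rule is predictable and changes nothing on $\mathcal E$. The increments are bounded by $C$. For the difference between parameters $(B,V)$ and $(B',V')$, they are bounded by $C(|(B-B')y_t|+|(V-V')y_t|)$. The squares of these bounds sum to at most $CN(|B-B'|+|V-V'|)^2$.

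The parameter set can be covered by $(C/r)^{2md}$ balls of radius $r$. Dudley's chaining bound (Vershynin 2018, section 8.1) controls the supremum of a process with sub-Gaussian increments by the integral of the square root of the log covering number, with a Gaussian tail. Its proof applies unchanged to norms. With probability at least $1-\alpha/2$, the stopped process therefore satisfies

$$\sup_{B,V}\|\hat M-M\|_{HS}\le C\sqrt{(d+\log(1/\alpha))/N}. \tag{6}$$

Since the error never exceeds $2R$, we may assume that $(d+\log(1/\alpha))/N$ is below any fixed constant. Also $E(s_t\mid\mathcal G_t)\le g_t$. By Azuma's inequality, outside an event of probability $\alpha/2$, the condition $N_s\ge\epsilon N$ implies

$$\sum_tg_t\ge\epsilon N/2. \tag{7}$$

*Translates of $f$.* For every $a$ and unit $e$, the vectors $Q(a)$ and $\partial_eQ(a)$ are linearly independent. Otherwise the choice of $(q_i)$ gives either $f=0$ or $\partial_ef=\beta f$ for some real $\beta$. In the second case $f(\cdot+te)=e^{\beta t}f$, and comparing essential suprema gives $\beta=0$. Both cases contradict tuning.

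Write $\|\xi\wedge\xi'\|$ for the area of the parallelogram spanned by two vectors. By compactness and Taylor's theorem, for each $S$ there are $c_1,\rho_1>0$ such that

$$\|Q(a)\wedge Q(a')\|\ge c_1|a-a'|\qquad\text{if }|a|\le S,\ |a-a'|\le\rho_1. \tag{8}$$

*Separation.* Assume $\mathcal E$ and (7). Fix $B\ne B_0$ and take $V=\Delta/|\Delta|$. Let $\nu$ be the measure on $\mathbb R^{2m}$ that puts mass $g_t/N$ at $(By_t,Vy_t)$. Its second moment is at most $mA(R^2+1)$, so it has mass at least $\epsilon/4$ in a centred ball of some constant radius $S_0$.

Apply (8) with $S=2R(S_0+2)$, and put $r_0=\min\{1,\rho_1/(8R)\}$. Some ball $U$ of radius $r_0$, with centre of norm at most $S_0$, has $\nu(U)\ge\epsilon_1$, where $\epsilon_1>0$ is a constant. Set $\epsilon_0=\epsilon_1/4$ and $r=\epsilon_1/(12A)$. Choose a unit vector $e$ with $|V^{\mathsf T}e|=1$. By $\mathcal E$, every slab $\{(a,b):\langle e,b\rangle\in I\}$ with $|I|=3r$ has $\nu$-mass at most $\epsilon_1/2$.

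Take one of our partitions of unity, before rescaling, whose supports have diameter at most $\eta_1\le\min(r,r_0)$. At most a constant number $n_1$ of its members meet $U$. Call such a member heavy if its $\nu$-integral is at least $\epsilon_1/(4n_1)$. The heavy members have total integral at least $3\epsilon_1/4$, so their supports do not all fit in one of these slabs. Hence two of them, $\psi_j$ and $\psi_k$, have support points $(a_j,b_j)$ and $(a_k,b_k)$ with

$$r\le|b_j-b_k|\le4r_0 .$$

Column $j$ of $M(B,V)$ equals $\nu(\psi_j)\,[Q(|\Delta|b_j)+O(\eta_1|\Delta|)]$, and likewise for $k$. By (8), the two columns span an area of at least

$$\nu(\psi_j)\,\nu(\psi_k)\,(c_1r-C\eta_1)\,|\Delta| .$$

Fix $\eta_1$ so that $C\eta_1\le c_1r/2$. Only finitely many members of the partition can be involved, so their rescaling constants are bounded below, and the area is at least $c|\Delta|$. The area is also at most the product of the first two singular values, and the first is bounded. Therefore

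$$\max_{|V|\le1}\mathrm{sv}_2\,M(B,V)\ge c|B-B_0|. \tag{9}$$

None of these constants depends on $d$.

*Proof of theorem 1.* Singular values are 1-Lipschitz in Hilbert–Schmidt norm. The empirical criterion at $B_0$, and hence at its minimizer, is therefore at most the left side of (6). By (9), $c\,\mathrm{Error}(\hat B_{\rm rank})$ is at most twice that quantity. □

*Proof of corollary 2.* Let $0\le\chi\le1$ be a smooth compactly supported function on $\mathbb R^m$. Take it equal to 1 on a ball so large that, on $\mathcal E$, the ball contains all but $\epsilon N/4$ of the points $B_0y_t$. For a smooth function $\varphi$ supported in a fixed ball, put

$$Z_t(\varphi,B)=s_t\,\varphi(v_t+By_t)\,\chi(By_t)/\phi_t(v_t).$$

At $B_0$ this variable is bounded by $C\|\varphi\|_\infty$ and has conditional mean $g_t\chi(B_0y_t)\int f\varphi$. Replacing $B_0$ by $B$ changes it by at most $C\|\varphi\|_{C^1}|\Delta y_t|$. By theorem 1, for any predictable $a_t\in[0,1]$,

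$$\frac1N\sum_ta_tZ_t(\varphi,\hat B_{\rm rank})=\Big(\int f\varphi\Big)\frac1N\sum_ta_tg_t\chi(B_0y_t)+O_p\big(\|\varphi\|_{C^1}N^{-1/2}\big).$$

To estimate $\int f\varphi$, take $a_t=1$ and divide by the same expression with $\varphi=q_0$. The denominator is bounded below by (7). Taking for $\varphi$ the translates of a smoothing kernel of width $1/\log N$, and integrating the same error bounds over the centre of the kernel, gives consistency in $L^1$ on bounded sets. For $g(T_0)$, take $\varphi=q_0$ and $a_t=\mathbf 1\{T(h_t)=T_0\}$, and divide by $N^{-1}\sum_ta_t\chi(\hat B_{\rm rank}y_t)$. This denominator is within $O_p(N^{-1/2})$ of its value at $B_0$, which is at least $3\epsilon/4$. □

### A.2. $\hat B_L$

*Preliminaries.* By the Arzelà–Ascoli theorem, there is a finite set $\mathcal Q$ of admissible functions such that (A3) holds with $q\in\mathcal Q$ and with $\tau/2$ in place of $\tau$.

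For fixed $u^-$, the map $y_t\mapsto\zeta^B$ is triangular with unit diagonal. Thus

$$y_t=U_B\zeta^B+U_B^-u^-,$$

where $U_B$, $U_B^{-1}$ and $U_B^-$ are bounded on $\{|B|<R+1\}$. For small $\rho$ and $\eta$, it follows that $X_i$ and $Y_i$ vanish unless the last $2D-1$ frames of the block lie in $[-1,1]^n$. They are therefore smooth functions of $B$ on this set, with deterministic bounds on their derivatives of every order.

*Conditional means.* Let bars denote expectations given the past at the start of the block, and let $h$ be the history at that time. Put

$$Q_h(a)=\int F(z,h\sigma)\,q(z+a)\,dz.$$

The denominator of $W_i$ cancels the densities of the last $2D-1$ frames. Changing variables and integrating out $v_t$ gives

$$\bar X_i=\int\chi^-(u^-)\chi(\zeta-\rho e_i)\,\varpi\,du^-d\zeta,\qquad \bar Y_i=\int\chi^-(u^-)\chi(\zeta-\rho e_i)\,\varpi\,Q_h(\Delta y)\,du^-d\zeta .$$

Here $\varpi=\varpi(u^-,\zeta)$ is the probability of emitting $\sigma$ under the specified frames, averaged over the earlier frames of the block. We may therefore write $\bar Y_i=\bar X_i\,(Q_h(0)+m_i)$, where $m_i$ is an average of $Q_h(\Delta y)-Q_h(0)$ over the support of the weights.

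Let $\bar\Gamma$ be (4) with a bar on every variable. Then

$$\bar\Gamma=\bar X_i\bar X_0'(m_i-m_0')+\bar X_i'\bar X_0(m_i'-m_0)+\big(Q_h(0)-Q_{h'}(0)\big)\,\Theta(B), \tag{10}$$

where $\Theta=\bar X_i\bar X_0'-\bar X_i'\bar X_0$. Matched histories agree in $L$ bins, so $|Q_h(0)-Q_{h'}(0)|\le C\omega(L)$.

*Bias at $B_0$.* At $B_0$ all the $m_i$ vanish. Moreover, the true features $z_{t-D+1},\dots,z_{t-1}$ are coordinates of $\zeta$. So $\varpi$ is a function of $u^-$ times a product of $D-1$ spike or silence probabilities that depend only on $\zeta$, $h$ and $\sigma$. This gives

$$\bar X_i=\varpi_0\,J_i(h),$$

where $\varpi_0\in[0,1]$ does not depend on $i$, and $J_i$ is a deterministic function with values in $[0,1]$. By (A1), $|J_i(h)-J_i(h')|\le D\omega(L)$. Hence $|\Theta(B_0)|\le2D\omega(L)$, and

$$|\bar\Gamma_{\sigma,q,i}(B_0)|\le C\omega(L)^2\qquad\text{for all }\sigma,q,i. \tag{11}$$

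Since the $\bar X_i$ are Lipschitz in $B$, we also have $|\Theta(B)|\le C(\omega(L)+|\Delta|)$.

*Separation.* For $B\ne B_0$, choose $i$ with $|\Delta U_Be_i|\ge c_0|\Delta|$, which is possible because $U_B^{-1}$ is bounded. Let $e$ be the direction of $\Delta U_Be_i$, and take $\sigma$ and $q\in\mathcal Q$ from (A3). Then all the $\bar X$ are at least $\delta$, and $\partial_eQ_h(0)\ge\tau/2$ for every $h$. The first two derivatives of $Q_h$ are uniformly bounded and $|\Delta|\le2R$, so

$$m_i,\,m_i'\ge\big(\tfrac12\tau c_0\rho-C_0\rho^2-C_0\eta\big)|\Delta|,\qquad |m_0|,\,|m_0'|\le C_0\eta|\Delta| .$$

The constants $c_0,C_0$ do not depend on $\rho$ or $\eta$. Fix $\rho$ small, and then $\eta$ much smaller. By (10), every matched pair satisfies

$$\bar\Gamma_{\sigma,q,i}(B)\ge c|\Delta|-C\omega(L)\big(\omega(L)+|\Delta|\big), \tag{12}$$

with the same choice of $\sigma,q,i$.

*Sampling error.* Write (4) as a bilinear form $\Gamma(Z,Z')$ in the variables of the two blocks. Then

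$$\sum_{\rm pairs}(\Gamma-\bar\Gamma)=\sum_{\rm pairs}\Gamma(Z-\bar Z,Z')+\sum_{\rm pairs}\Gamma(\bar Z,Z'-\bar Z').$$

Condition on the whole second trial. Whether a block of the first trial is matched, and to which partner, is then known when that block starts. So the first sum is a martingale over the blocks of the first trial. Likewise, given the first trial, the second sum is a martingale over the blocks of the second.

Regard each martingale as taking values in a Hilbert Sobolev space of order greater than $md/2$ on $\{|B|<R+1\}$. Its norm controls the supremum over $B$. The increments are bounded, and they vanish at unmatched blocks. Stopped after $2^{j+1}k$ matched blocks, either martingale has second moment at most $C2^jk$.

By Doob's inequality, the probability that $2^jk\le N_L<2^{j+1}k$ and that the final norm exceeds $C'N_L(\alpha k)^{-1/2}$ is at most $C\alpha2^{-j}/C'^2$. Sum over $j\ge0$, the two martingales and the finitely many $(\sigma,q,i)$, and take $C'$ large. Outside an event of probability $\alpha$, the condition $N_L\ge k$ then implies

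$$\sup_B\max_{\sigma,q,i}\Big|\frac1{N_L}\sum_{\rm pairs}(\Gamma-\bar\Gamma)\Big|\le C(\alpha k)^{-1/2}. \tag{13}$$

*Proof of theorem 3.* Compare the criterion at $\hat B_L$ with its value at $B_0$, using (11)–(13). This gives

$$(c-C\omega(L))\,\mathrm{Error}(\hat B_L)\le C\omega(L)^2+C(\alpha k)^{-1/2}.$$

If $C\omega(L)\le c/2$, the theorem follows. Otherwise it is trivial, since the error is at most $2R$. □

*Proof of corollary 4.* By (A2), whatever spikes came before, $L$ consecutive bins are silent with probability at least $2^{-L}\ge N^{-1/2}$. Each trial has at least $cN/\log N$ blocks with disjoint label windows. The number with a silent label therefore dominates a binomial variable with mean $cN^{1/2}/\log N$. Hence $N_L\ge N^{1/3}$ with probability tending to one, and theorem 3 applies. □

### A.3. Lower bounds

*Two hypotheses.* Choose $j\ge1$ with $\sum_{i>j}(1-\lambda_0)^i\le1/4$. Put $\ell_0=j+2$ and require $\ell\ge\ell_0$.

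A *marker* is a spike followed by $j$ silent bins. The bin after a marker is a *cue*. If the cue is silent, the next bin is a *probe*. A cue together with its probe, if there is one, is an *episode*. Its *word* is formed by the $L$ bins before the marker. Distinct episodes are disjoint. In both hypotheses, the cell fires with probability $\lambda_0$ outside episodes.

The initial history consists of independent spikes at rate $\lambda_0$, except that an episode cut by the start or end of a trial is completed by the rules below. We reveal all of these extra data, which can only help the estimator. For small constants $a_0$ and $c_2$, put

$$\varepsilon=c_2\min\{\omega(L+\ell_0),\,(1+\Pi_L)^{-1/4}\},\qquad\theta=\varepsilon^2/\Lambda .$$

Under the *first hypothesis*, $B_0$ has a single nonzero entry, so that $z_{t,1}=v_{t,1}+\theta v_{t-1,1}$. The firing probability is $\lambda_0$ at a cue, and at a probe it is

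$$F_0(z)=\lambda_0+a_0\sum_{i=1}^m\sin z_i .$$

The two frames relevant to a probe are independent of the preceding spikes, because the cue ignores the stimulus. These frames are symmetrically distributed. So the spike train, viewed alone, is exactly i.i.d. Bernoulli$(\lambda_0)$.

Under the *second hypothesis*, $B_0=0$. Call a word $w$ *rare* if $N\pi_w\le1/16$. Give each rare word an independent uniformly random key $\xi=(\xi_1,\xi_2)\in\{\pm1\}^2$, used in both trials. Give every other word the key $\xi=0$. Let $[v]$ denote $v$ clipped to $[-\Lambda,\Lambda]$, and define

$$\Psi_\xi(v)=\varepsilon^{-1}\big(\xi_1\sin(\theta[v])+\xi_2(\cos(\theta[v])-1)\big),\qquad \Phi_\xi(v)=a_0\varepsilon\,(\xi_1\cos v+\xi_2\sin v).$$

In an episode with key $\xi$, the cue is silent with probability $(1-\lambda_0)(1+\Psi_\xi(z_1))$. The probe fires with probability $F_0(z)+\Phi_\xi(z_1)$. In each case $z$ is the feature vector of the current bin. Note that $|\Psi_\xi|\le2\varepsilon$ and $|\Phi_\xi|\le2a_0\varepsilon$.

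*Membership in the class.* Each assignment of keys defines a cell of the form (2). For small $a_0,c_2$, all firing probabilities under either hypothesis lie in $[\lambda_0/2,3/4]$.

Any two firing probabilities differ by at most $2ma_0+C\varepsilon\le\omega(\ell_0)$. At a fixed $z$, they differ by at most $C\varepsilon\le\omega(L+\ell_0)$ if the histories agree in $\ell_0$ bins. They coincide if the histories agree in $L+\ell_0$ bins. This proves (A1).

The firing probability given past spikes is at most $\lambda_0+C\varepsilon\le\lambda$, which proves (A2).

For (A3), let $\sigma$ end with a marker and a silent cue. Let $q$ be a small negative multiple of $\sum_ie_i\cos z_i$ times a fixed nonnegative bump, where $e_i$ now denotes the $i$th coordinate of $e$. The functions $\cos z_i$ are linearly independent, so integration by parts gives $\int F(z,h\sigma)\partial_eq\ge a_0(c-C\varepsilon)$, uniformly in $e$ and $h$.

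*One episode.* Let $\tilde P$ be the law of the first hypothesis with $v_{t-1,1}$ replaced by $[v_{t-1,1}]$ at each probe. Clipping changes nothing for flicker. For Gaussian noise it changes the law by at most $1/4$ in total variation. Under $\tilde P$ the spike train is still i.i.d. Bernoulli$(\lambda_0)$.

Averaged over a uniform key, $\Psi_\xi$ and $\Phi_\xi$ vanish, while

$$E_\xi\,\Psi_\xi(v')\,\Phi_\xi(v)=a_0\big(\sin(v+\theta[v'])-\sin v\big). \tag{14}$$

Let $\varrho(\xi)$ be the likelihood ratio of one episode, with key $\xi$, relative to $\tilde P$. Then $|\varrho(\xi)-1|\le C\varepsilon$. By (14), $E_\xi\varrho(\xi)=1$ for each of the three possible outcomes: a spike at the cue, a spike at the probe, or neither. For a word that is not rare, $|\varrho(0)-1|\le C\theta\Lambda=C\varepsilon^2$.

Let $P_0$ be the mixture of the second hypothesis over keys. Given the data so far, the keys remain independent, because the likelihood factors over episodes. After $k$ episodes with a rare word, the posterior of its key is within $Ck\varepsilon$ of uniform in total variation. The predictive likelihood ratio for its next episode is therefore $1+O(k\varepsilon^2)$.

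This ratio has conditional mean one under $\tilde P$ and is at least $1/2$. The episode thus contributes at most $Ck^2\varepsilon^4$ to the relative entropy. If $n_w$ is the number of episodes with word $w$ in the two trials, the chain rule gives

$$D_{\rm KL}(\tilde P\,\|\,P_0)\le C\varepsilon^4\Big(\sum_{w\text{ not rare}}\tilde E\,n_w+\sum_{w\text{ rare}}\tilde E\,\big[n_w^3\,\mathbf 1\{n_w\ge2\}\big]\Big). \tag{15}$$

*Counting repeats.* There are at most $4N$ possible positions for an episode, so the first sum is at most $C\Pi_L$.

For rare $w$, let $w^+$ be $w$ followed by the marker. Markers cannot overlap, so two occurrences of $w^+$ are more than $j$ bins apart. Given the spikes up to the end of one occurrence, a later overlapping occurrence has probability at most $\sum_{i>j}(1-\lambda_0)^i\le1/4$. A later disjoint occurrence has probability at most $4N\pi_w\le1/4$. Thus $\tilde P(n_w\ge k+1)\le\frac12\tilde P(n_w\ge k)$, and the second sum in (15) is at most $C\sum_{w\text{ rare}}\tilde P(n_w\ge2)$.

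Disjoint pairs of occurrences contribute at most $\sum_{w\text{ rare}}(4N\pi_w)^2\le16\Pi_L$ to this last sum. An overlap at shift $i$ requires $w^+$ to have period $i$, in which case $w$ is determined by the last $i$ symbols $w^{(i)}$ of $w^+$. By the Cauchy–Schwarz inequality, summing over such rare words,

$$\sum_w4N\pi_w\,\pi_{w^{(i)}}\le4\,\Pi_L^{1/2}\big(\lambda_0^2+(1-\lambda_0)^2\big)^{i/2}.$$

This is summable in $i$. Therefore $D_{\rm KL}(\tilde P\|P_0)\le C\varepsilon^4(1+\Pi_L)\le Cc_2^4$.

*Proof of theorem 5.* For small $c_2$, Pinsker's inequality shows that the two hypotheses are within $1/2$ in total variation. Their values of $B_0$ differ by $\theta$. Any estimator therefore has error at least $\theta/2$, with probability at least $1/4$, on some cell in the class. This proves the first bound.

For the second, set every key to zero and do not clip. The firing probabilities then differ by at most $a_0\theta|v_{t-1,1}|$, so the relative entropy is at most $CN\theta^2$. Take $\theta=cN^{-1/2}$. □

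### A.4. Optimal rates

*Matches between independent labels.* Take two independent copies of a sequence of independent labels, not necessarily identically distributed. Suppose the expected number of labels of one copy lying in a set $S$ is at least $\mu$. We claim that the number $Z$ of matches satisfies

$$EZ\ge c\min(\mu,\ \mu^2/|S|),\qquad \Pr(Z<EZ/2)\le8/EZ. \tag{16}$$

Let $n_w,n_w'$ be the two counts of $w$, with mean $\mu_w$. If $\mu_w\le2$, then $E\min(n_w,n_w')\ge(1-e^{-\mu_w})^2\ge c\mu_w^2$. If $\mu_w>2$, then

$$E\min(n_w,n_w')=\mu_w-\tfrac12E|n_w-n_w'|\ge\mu_w-\tfrac12\sqrt{2\mu_w}\ge\mu_w/2 .$$

One of these two groups of words in $S$ has total mean at least $\mu/2$. The first assertion follows, using the Cauchy–Schwarz inequality if it is the first group.

Deleting one label lowers $Z$ by at most one, and it can do so only if that label belongs to a fixed maximum matching. The Efron–Stein inequality gives $\operatorname{var}Z\le2EZ$. Chebyshev's inequality proves the second assertion.

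*Distant labels are nearly independent.* Let $\omega(L)=\omega_0e^{-\kappa L}$ and $L=O(\log N)$. We use a coupling of the kind in Bressaud *et al* (1999). In all three of our examples the frames are independent over time. Run the cell from two different pasts with the same future frames, coupling the spikes maximally.

After $D$ bins the features coincide. From then on, a run of $i$ agreements is broken with probability at most $\min(\omega(i),1-\delta)$. Each run therefore lasts forever with probability at least

$$c_3=\prod_{i\ge0}\big(1-\min(\omega(i),1-\delta)\big)>0.$$

Put $J=\lceil\log^2N\rceil$. The spike trains agree after $D+2J^2$ bins, except with probability at most $(1-c_3)^J+J\sum_{i\ge J}\omega(i)$. This is at most $N^{-3}$ for large $N$.

Let $G$ be the smallest multiple of $\ell+1$ that exceeds $L+D+2J^2$, so that $G=O(\log^4N)$. Divide the blocks into $G/(\ell+1)$ groups according to their starting times modulo $G$. Within a group, the labels of both trials are jointly within $2N^{-2}$, in total variation, of independent labels with the same marginals. Also, $N_L$ is at least the sum of the numbers of matches within groups.

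*Upper bound in theorem 6(i).* For $0\le a\le\lambda$, let $S$ be the set of words with at most $aL$ spikes. Then $|S|\le e^{LH(a)}$. By (A2), the spike count of a label is stochastically dominated by a Binomial$(L,\lambda)$ variable. Each label therefore lies in $S$ with probability at least $e^{-L\,\mathrm{KL}(a)-o(L)}$.

Let $a$ attain the maximum in (5). Take $0<\gamma'<\gamma$ and $L=\lceil\gamma'\log N/(2\kappa)\rceil$. For one group we can use $\mu=N^{1-o(1)}e^{-L\,\mathrm{KL}(a)}$. By (5),

$$\min(\mu,\ \mu^2/|S|)\ge e^{4\kappa L}N^{1-\gamma'/\gamma-o(1)} .$$

By (16), $N_L\ge N^{2\gamma'}$ with probability tending to one, uniformly over the class. Since $\omega(L)^2\le CN^{-\gamma'}$, theorem 3 gives $r_N\le CN^{-\gamma'}$.

If $\kappa>H(\lambda)/4$, take $a=\lambda$ and $L=\lceil\log N/(4\kappa)\rceil$. By the central limit theorem, each label lies in $S$ with probability at least $1/3$ for large $N$. Also $|S|\le CN^{H(\lambda)/(4\kappa)}=o(N/G)$. By (16), each group supplies $cN/G$ matches, except with probability $O(G/N)$. A union bound over groups gives $N_L\ge cN$ with probability tending to one. Theorem 3 now gives $r_N\le CN^{-1/2}$, and theorem 5 gives the reverse inequality.

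*Lower bound in theorem 6(i).* Let $\gamma'>\gamma$. The expression (5) is continuous in $\lambda$, so we can choose $\lambda_0<\lambda$ whose exponent $\gamma_0$ is less than $\gamma'$. Let $\mathrm{KL}_0$ denote divergence from Bernoulli$(\lambda_0)$. Grouping words by their spike count gives

$$\Pi_L\le(L+1)\max_{0\le a\le1}\min\big\{Ne^{-L\,\mathrm{KL}_0(a)},\ N^2e^{-L(2\mathrm{KL}_0(a)+H(a))}\big\}.$$

The maximum may be restricted to $a\le\lambda_0$. Indeed, neither $H$ nor $\mathrm{KL}_0$ increases if we replace $a\in(\lambda_0,1-\lambda_0]$ by $\lambda_0$, or $a>1-\lambda_0$ by $1-a$.

For $L=\lceil\gamma'\log N/(2\kappa)\rceil$, the definition of $\gamma_0$ now gives

$$e^{-4\kappa L}\,\Pi_L\le(L+1)\,N^{1-\gamma'/\gamma_0}\to0 .$$

Theorem 5 yields $r_N\ge c\Lambda^{-1}N^{-\gamma'}$.

Finally, the denominator in (5) is at least $4\kappa$, with equality exactly when $a=\lambda$ and $H(\lambda)\le4\kappa$. This proves the stated threshold.

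*Theorem 6(ii).* The upper bound is corollary 4. For the lower bound, note that $\Pi_L\le N^2(\lambda_0^2+(1-\lambda_0)^2)^L$. This is at most 1 for $L=\lceil C\log N\rceil$ with $C$ large, and theorem 5 applies. □
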